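# Reweighting Complexity of Gaussian-Mixture References for Random and Weakly Cubic Anharmonic Basins

Claude

*Autonomous unpublished manuscript*

## Abstract

The sample-size guarantee for the PPL Boltzmann sampler of Tian et al. grows like $\exp(D_2)$, where $D_2$ is the Rényi divergence of the target from a reference distribution. We study how far $D_2$ can be lowered by covering one anharmonic basin with $K$ Gaussians of arbitrary weights, means and covariances. Consider a harmonic well on a ball in $\mathbb R^d$, perturbed by a random Gaussian coupling of fixed order $p\ge4$ and variance $\sigma^2$, with $1\lesssim\sigma^2\ll d$. We prove that the optimal value is

$$\sigma^2\Big[\big(1-(\log K/R_*)^{(p-1)/2}\big)_+^2+o_P(1)\Big]$$

for an explicit threshold $R_*$. For quartic couplings, $R_*=\frac32(\sigma^2d^2/24)^{1/3}$. For cubic couplings we need no randomness. For every sufficiently small cubic Hermite perturbation, and at fixed relative accuracy, we bound the required $\log K$ above and below by smoothed versions of one tensor norm, with dimension-free constants and additive logarithmic terms.

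## 1 Introduction

Many methods for sampling a Boltzmann distribution $\pi\propto\exp(-\beta E)$ on $\mathbb R^d$ draw configurations from a tractable reference $q$ and reweight them. The second moment of the weights is $\exp D_2(\pi\|q)$, where

$$D_2(\pi\|q)=\log\int\pi^2/q \tag{1}$$

is called the reweighting complexity [1, 2].

Tian et al. [1] train a continuous GFlowNet with such weights, and their Theorem 3.3 asks for a number of samples proportional to $\exp(D_2)$. When physical prior information is available, their reference places one harmonic Gaussian at each minimum. They obtain $D_2=O(\log d)$ for quadratic basins whose shapes are nearly known (Theorem A.7), and they compute the weight variance caused by anharmonicity (Theorem A.8). They leave the optimal reference as an open question.

The natural improvement is to use several Gaussians per basin. Mixtures can approximate any density, so the issue is how many components are needed.

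In this paper, we answer this for two classes of basins. The key idea is to view the label of a component as a message of $\log K$ nats, which must pay both for moving the mean and for deforming the covariance. Anharmonicity is reproduced by correlating the two.

Our contributions are as follows. (1) For random couplings of any fixed order $p\ge4$ with $1\lesssim\sigma^2\ll d$, we find the whole limiting trade-off between $K$ and $D_2$, including its constants. No polynomial-size mixture improves on the single harmonic Gaussian to leading order. (2) For each weak cubic coupling, we show that a tensor norm given by a semidefinite program controls the number of components, with no loss depending on $d$.

## 2 Related Work

The error of one Gaussian is well understood. Katsevich [3] gives matching high-dimensional bounds for the Laplace approximation, together with a signed cubic correction. Pozza et al. [4] add skewness to symmetric approximations, and Egéa et al. [5] use one Laplace component per mode. We instead optimize over all mixtures within one mode.

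Bornkamp [6] builds such mixtures iteratively. Jaakkola and Jordan [7] show that mixing $K$ components improves a variational bound by at most $\log K$. A bound of that form would force only $\log K\gtrsim\sigma^2$ in our setting, whereas $R_*/\sigma^2\to\infty$. Ma et al. [8] study optimal approximation by one-dimensional location mixtures, and Nguyen [9] studies when approximation in KL divergence is possible. To our knowledge, neither of our two theorems appears in this literature.

Our constructions use random selection of components, as in channel resolvability [10, 11] and Maurey's method [12], and a defensive component [13]. We control negative moments with a convexity theorem of Chen [14]. The cubic norm is a symmetric version of the latent Schatten norm [15], and our bound on paired matrix products follows the idea of Buchholz [16].

## 3 Methodology

Section 3.1 defines the two models, Section 3.2 states the results, and Section 3.3 describes the references that attain the upper bounds.

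### 3.1 Problem Setting

Let $\mathcal G_K$ be the set of mixtures of at most $K$ nondegenerate Gaussians, and put

$$\mathcal D_K(\pi)=\inf_{q\in\mathcal G_K}D_2(\pi\|q).$$

The mixture may depend on complete knowledge of $\pi$. Since $\mathcal D_K$ is affine invariant, we use whitened coordinates and write $\gamma=\mathcal N(0,I_d)$. Tensors carry the Frobenius inner product. Square brackets denote contraction, and $\mathrm{Sym}$ averages over permutations of the indices.

**Random basins.** Let $G$ be a $p$-tensor with independent standard Gaussian entries. Define

$$H(x)=d^{-p/2}\langle G,x^{\otimes p}\rangle,\qquad B=\{|x|^2\le2d\},\qquad \pi_\sigma=\mathcal Z^{-1}\mathbf 1_Be^{\sigma H}\gamma. \tag{2}$$

For $p=4$, this is the anharmonic expansion in [1, Eq. (115)] with only a random quartic term. With probability tending to one, the energy $|x|^2/2-\sigma H(x)$ has Hessian $I+O(\sigma/\sqrt d)$ throughout $B$. For $\sigma^2\ll d$, it is therefore a convex basin with harmonic reference $\gamma$.

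**Cubic basins.** For a symmetric 3-tensor $A$, let $h_A(x)=A[x,x,x]-3A[x,I]$. Then $\mathbb E_\gamma h_A^2=6\|A\|_F^2$. For a symmetric 3-tensor $W$, let $W_i$ be its matrix slices and $W(v)=\sum_iv_iW_i$. Call $W$ *admissible* if $\sum_iW_i^2\preceq I$, or equivalently if $\|W(v)\|_F\le|v|$ for all $v$. Define

$$\|A\|_\star=\max_{W\text{ admissible}}\langle W,A\rangle,\qquad \|A\|_{\star,\varepsilon}=\min_{\|A-A'\|_F\le\varepsilon}\|A'\|_\star, \tag{3}$$

where $A'$ ranges over symmetric tensors.

### 3.2 Theoretical Analysis

We first give the optimal reweighting complexity of a random basin.

**Theorem 3.1.** *Fix $p\ge4$. Let $d\to\infty$, with $\sigma=\sigma_d$ bounded away from zero and $\sigma^2/d\to0$. Put*

$$R_*=\frac{p-1}{2}\left(\frac{\sigma^2d^{\,p-2}}{\binom p2(p-2)^{p-2}}\right)^{1/(p-1)}. \tag{4}$$

*If $\log K/R_*\to r\in[0,\infty]$, then, in probability over $G$,*

$$\frac{\mathcal D_K(\pi_\sigma)}{\sigma^2}\longrightarrow\big(1-r^{(p-1)/2}\big)_+^2. \tag{5}$$

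We next treat cubic couplings, one tensor at a time.

**Theorem 3.2.** *There is an absolute constant $C$, and for each $\theta\in(0,1)$ a number $\Delta_0(\theta)>0$, such that the following holds in every dimension. Let $A$ be a symmetric 3-tensor with $0<\Delta:=\|A\|_F\le\Delta_0(\theta)$, and let $\varepsilon=\theta\Delta$. Suppose that the density $\pi$ satisfies*

$$\|\pi/\gamma-1-h_A/6\|_{L^2(\gamma)}\le\varepsilon/4. \tag{6}$$

*Then the least $K$ with $\mathcal D_K(\pi)\le\varepsilon^2$ satisfies*

$$\frac1C\|A\|_{\star,C\varepsilon}-C\log\frac1\varepsilon\ \le\ \log K\ \le\ \frac C\theta\|A\|_{\star,\varepsilon/4}+C\log\frac1\varepsilon. \tag{7}$$

Condition (6) says that skewness is the leading departure from $\gamma$. Every small $A$ occurs, since the density proportional to $(1+h_A/6)_+\gamma$ makes the left side $O(\Delta^2)$. The lower bound is informative for $\theta<1/C$. Both theorems are proved in Appendix A.

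### 3.3 Construction of the Reference Distribution

**Random basins.** For a budget $R>0$, elementary maximization gives

$$s(R)^2:=\max_{\mu,\nu\ge0,\ \mu+\nu=2R}\binom p2\nu\Big(\frac\mu d\Big)^{p-2}=\sigma^2\Big(\frac R{R_*}\Big)^{p-1}, \tag{8}$$

attained at $\mu=(p-2)\nu$. We spend $\mu/2$ nats on the mean and $\nu/2$ on the covariance. Set $a=\sqrt{\mu/d}$ and $b=\sqrt{\binom p2\nu}$, so that $s(R)=ba^{p-2}$. For $\xi,x\in\mathbb R^d$, define

$$z=\frac{x-a\xi}{\sqrt{1-a^2}},\qquad \hat z=\frac z{\sqrt d},\qquad \omega=\frac\xi{|\xi|},\qquad Y=b\,\mathrm{Sym}\big(\omega^{\otimes(p-2)}\otimes\hat z^{\otimes2}\big),$$

$$g_\xi(x)=\mathcal N\big(x;a\xi,(1-a^2)I\big)\exp\big(\langle G,Y\rangle-\nu|\hat z|^2+\nu/2\big). \tag{9}$$

The exponent is quadratic in $x$. The reference is obtained by averaging $g_\xi$ over $K-1$ independent draws $\xi\sim\gamma$, adding a small multiple of $\gamma$, and normalizing.

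**Cubic basins.** Duality in (3) supplies an admissible $W$ and a matrix $P\succeq0$ with $\operatorname{tr}P=\|A\|_{\star,\varepsilon/4}$. We draw $v\sim\mathcal N(0,P)$ and use components $\mathcal N(av,\ I+bW(v)-a^2P)$, where now $a$ and $b$ depend only on $\theta$.

## 4 Consequences

We apply the theorems to three questions.

**(Q1) Does the polynomial guarantee of [1] extend to anharmonic basins?** Take $E(y)=|y|^2/2-d^{-3/2}\langle G,y^{\otimes4}\rangle$ on $|y|^2\le2d/\beta$, with $\beta\to\infty$ and $\beta=O(\sqrt d)$. Whitening gives

$$\sigma^2=d/\beta^2,\qquad R_*=\tfrac32\,24^{-1/3}\,d\,\beta^{-2/3}.$$

Polynomial-size mixtures therefore achieve $D_2=O(\log d)$ exactly when $\beta\gtrsim\sqrt{d/\log d}$, and one Gaussian already suffices there. At $\beta=d^{1/4}$, every mixture with $\exp(o(d^{5/6}))$ components has $D_2\ge(1-o_P(1))\sqrt d$.

**(Q2) Which mixture is cheapest overall?** Direct evaluation of the reference at $e^{D_2}$ points takes $Ke^{D_2}$ Gaussian evaluations. Under the assumptions of Theorem 3.1,

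$$\min_K\big(\log K+\mathcal D_K(\pi_\sigma)\big)=(1+o_P(1))\sigma^2.$$

For the lower bound, only $K\le\lceil e^{\sigma^2}\rceil$ needs checking. There we use monotonicity in $K$ and (5) with $r=0$. The choice $K=1$ attains the exponent.

**(Q3) Does the size of a cubic term determine the cost?** It does not. If $A[x,x,x]\propto\sum_ix_i^3$, testing with $W=\pm\sum_ie_i^{\otimes3}$ gives $\|A\|_{\star,\varepsilon}\ge\sqrt d(\Delta-\varepsilon)$. If $A[x,x,x]\propto x_1\sum_{i>1}x_i^2$, then $\|A\|_\star\le\sqrt3\Delta$. At the same small fixed $\theta$ and $\Delta$, the first basin needs $e^{\Omega(\sqrt d)}$ components and the second needs $O(1)$.

## 5 Limitations and Future Work

Our lower bounds concern $D_2$ for Gaussian-mixture references. They do not apply to flow-based references, and they do not bound the sample complexity of every training method. Theorem 3.1 leaves open structured tensors of order at least four and the regime $\sigma^2\asymp d$. Theorem 3.2 requires a weak perturbation, and its two sides differ in their smoothing radii and by a factor of order $1/\theta$.

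## 6 Conclusion

We determined the asymptotically optimal Gaussian-mixture reference for random basins of order $p\ge4$ with $1\lesssim\sigma^2\ll d$, and identified a norm that controls the number of components for weak cubic basins. On the random basins, a leading-order improvement over the harmonic reference of [1] requires $\exp(\Omega(R_*))$ components.

## A Theoretical Details and Proofs

We use the Gaussian concentration, Poincaré, log-Sobolev and transport inequalities [17], as well as Hermite expansions and hypercontractivity [18]. Constants never depend on $d$.

If $Q=\mathcal N(m,I+S)$ has covariance eigenvalues $\lambda_i$, then, term by term,

$$2\,\mathrm{KL}(Q\|\gamma)=|m|^2+\sum_i(\lambda_i-1-\log\lambda_i)\ \ge\ |m|^2+\sum_i\frac{(\lambda_i-1)^2}{2\max(1,\lambda_i)}. \tag{10}$$

For $\Lambda\ge1$, call $Q$ *$(\Lambda,R)$-regular* if all $\lambda_i\le\Lambda$ and $\mathrm{KL}(Q\|\gamma)\le R$. In that case $|m|^2\le2R$ and $\|S\|_F^2\le4\Lambda R$.

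### A.1 Reduction to Regular Components

**Lemma A.1.** *For $\delta\in(0,1]$ there are $c,\Lambda,R_0>0$, depending only on $\delta$, with the following property. If $q\in\mathcal G_K$ and $R\ge\max(\log K,R_0)$, then $q=\bar q+q'$, where:*

- *$\bar q$ is a possibly continuous mixture, of mass at most one, of $(\Lambda,(1+\delta)R)$-regular Gaussians;*
- *$q'\ge0$, and $q'\le e^{-cR}\gamma$ on a set $\mathcal A$ with $\gamma(\mathcal A^c)\le e^{-cR}$.*

*Proof.* For $0<t<1$, Markov's inequality gives $Q(Q\le e^u\gamma)\le e^{tu-J_t(Q)}$. Here, in an eigenbasis of the covariance,

$$J_t(Q)=-\log\int Q^{1-t}\gamma^t=\frac12\sum_i\Big[\log(1-t+t\lambda_i)-t\log\lambda_i+\frac{t(1-t)m_i^2}{1-t+t\lambda_i}\Big].$$

Each bracket is nonnegative. Put $\eta=\delta/14$, $t=\eta/32$ and $\Lambda=t^{-2}$.

Write $q=\sum_jw_jQ_j$. Let $\Sigma_j^+$ be the block of the covariance of $Q_j$ with eigenvalues above $\Lambda$. Replace this block by the identity, and shift the mean within the block by $y\sim\mathcal N(0,\Sigma_j^+-I)$. The resulting Gaussians $Q_{j,y}$ average to $Q_j$. Let $\bar q$ collect those with $\mathrm{KL}(Q_{j,y}\|\gamma)\le(1+\delta)R$, and let $q'$ collect the rest.

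The set $\mathcal A_0=\{q\le e^{\eta R}\gamma\}$ satisfies $\gamma(\mathcal A_0^c)\le e^{-\eta R}$. Draw $j$, then $y$, then $X\sim Q_{j,y}$. We bound $q'(\mathcal A_0)$ by four probabilities.

1. The event $w_j<e^{-(1+\eta)R}$ has probability at most $e^{-\eta R}$. Outside it, $X\in\mathcal A_0$ implies $Q_j(X)\le e^{(1+2\eta)R}\gamma(X)$.
2. If $\log\det\Sigma_j^+>\eta R$, then $J_t(Q_j)\ge\frac12(\frac12-t)\log\det\Sigma_j^+\ge\eta R/8$. The last inequality in item 1 then has probability at most $e^{-\eta R/16}$.
3. Otherwise the block has dimension $n\le\eta R$, and $\log(Q_{j,y}/Q_j)(X)\le\frac12\eta R+\frac12\chi_n^2$. Also $\mathbb P(\chi_n^2>5\eta R)\le e^{-\eta R/2}$. Outside this event, item 1 gives $Q_{j,y}(X)\le e^{(1+5\eta)R}\gamma(X)$.
4. Put $t'=\eta/(2\Lambda)$. By (10) and the bound $\log(1+u)\ge u-u^2$ for $u\ge-1/2$, we have $J_{t'}(Q_{j,y})\ge(1-\eta)t'\,\mathrm{KL}(Q_{j,y}\|\gamma)$. For a component of $q'$, this exceeds $t'(1+6\eta)R$. The last inequality in item 3 then has probability at most $e^{-t'\eta R}$.

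Hence $q'(\mathcal A_0)\le4e^{-t'\eta R}$. Take $c=t'\eta/3$ and $\mathcal A=\mathcal A_0\cap\{q'\le e^{-cR}\gamma\}$, and apply Markov's inequality. □

### A.2 Proof of Theorem 3.1: Lower Bound

In this subsection and the next, $R$ is a fixed positive multiple of $R_*$. The assumptions give

$$\sigma^2=o(R),\qquad R=o(d),\qquad R\ge cd^{2/3},\qquad d^{1-p/2}R^{(p-1)/2}\asymp\sigma. \tag{11}$$

**Step 1: Tensor norms.** Let $\bar G=\mathrm{Sym}\,G$. With probability tending to one, the following holds for all $i+2j+2l=p$, all unit vectors $v_k$ and all matrices $S_k$ of unit Frobenius norm:

$$|\bar G[v_1,\dots,v_i,S_1,\dots,S_j,I^{\otimes l}]|\le Cd^{l/2}\cdot\begin{cases}\sqrt d,&j=0,\\ d,&j\ge1.\end{cases} \tag{12}$$

Indeed, each fixed contraction is a centered Gaussian of variance at most $d^l$. By multilinearity, a union bound over nets of size $e^{Cd}$ or $e^{Cd^2}$, respectively, suffices. With probability tending to one we also have

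$$\sup_{|v|=1}\|\bar G[v^{\otimes(p-2)}]\|_F\le(1+o(1))\,d\Big/\sqrt{2\tbinom p2}. \tag{13}$$

To see this, fix $v$ and expand in an orthonormal basis of symmetric matrices. The $d(d-1)/2$ coefficients supported on $v^\perp$ have variance $\binom p2^{-1}$, and the other $d$ have variance at most one. The norm is 1-Lipschitz in $G$, and it is $Cd$-Lipschitz in $v$ by (12). A $1/d$-net therefore adds only $O(\sqrt{d\log d})$.

Let $\tilde H(x)=\chi(|x|^2/d)H(x)$, where $\chi$ is a fixed smooth cutoff with values in $[0,1]$, equal to one on $[0,2]$ and to zero beyond $3$. By (12), $\|\nabla^2\tilde H\|_{\rm op}\le C/\sqrt d$ everywhere.

**Step 2: Partition functions.** If $t$ is a fixed nonnegative multiple of $\sigma$, then

$$\log\mathbb E_\gamma e^{t\tilde H}=\tfrac12t^2+o_P(\sigma^2),\qquad \log\mathbb E_\gamma\mathbf 1_Be^{tH}=\tfrac12t^2+o_P(\sigma^2). \tag{14}$$

The function $x\mapsto\mathrm{Var}_G\tilde H(x)$ is bounded and $C/\sqrt d$-Lipschitz, and its $\gamma$-mean tends to one. Concentration and Jensen's inequality show that both integrals have $G$-mean $\exp(t^2/2+o(\sigma^2))$.

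For either integral, the second moment divided by the squared mean is at most $\mathbb E\exp(3^pt^2(\omega\cdot\omega')^2)$, where $\omega,\omega'$ are independent uniform unit vectors. This tends to one because $t^2=o(d)$, which proves (14).

**Step 3: Means.** Fix $\Lambda$, and work on the event (12)–(13). We claim that, uniformly over $(\Lambda,R)$-regular $Q$,

$$\mathbb E_Q\tilde H\le s(R)+o(\sigma). \tag{15}$$

Since $\mathbb E_Q|X|^2=d+O(\sqrt{dR})$, we have $Q(B^c)\le e^{-cd}$. Hence $\mathbb E_Q\tilde H=\mathbb E_QH+o(1)$. By Wick's formula, $\mathbb E_QH$ is a fixed linear combination of the terms $d^{-p/2}\bar G[m^{\otimes i},S^{\otimes j},I^{\otimes l}]$. By (11) and (12), their absolute values are at most

$$C\sigma\sqrt{R/d}\,(\sqrt d/R)^l\quad(j=0),\qquad C\sigma R^{(1-j)/2}(\sqrt d/R)^l\quad(j\ge1).$$

All are $o(\sigma)$ except the term with $j=1$ and $l=0$, whose coefficient is $\binom p2$. In particular, $\mathbb E_\gamma\tilde H=o(\sigma)$.

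Let $S_0$ be the part of $S$ with eigenvalues in $[-\tau,\tau]$, where $\tau=(R/d)^{1/4}$. The nuclear norm of $S-S_0$ is at most $4\Lambda R/\tau$. By (12) with $j=l=0$, this part contributes $O(\sigma\sqrt{R/d}/\tau)=o(\sigma)$. By (13), $S_0$ contributes at most

$$(1+o(1))\Big[\binom p2\frac{\|S_0\|_F^2}2\Big(\frac{|m|^2}d\Big)^{p-2}\Big]^{1/2}.$$

Equation (10) gives $|m|^2+\|S_0\|_F^2/2\le2(1+\tau)R$, so (8) proves (15).

**Step 4: Exponential moments.** Put $M=(I+S)^{1/2}-I$, $u=m+Mz$ and $\Psi(z)=\tilde H(z+u)-\tilde H(z)$. Then

$$\nabla\Psi=(I+M)\big(\nabla\tilde H(z+u)-\nabla\tilde H(z)\big)+M\nabla\tilde H(z).$$

We have $\mathbb E_\gamma|u|^2=|m|^2+\|M\|_F^2\le CR$. Poincaré's inequality gives $\mathrm{Cov}_\gamma(\nabla\tilde H)\preceq CI/d$. Also $|\mathbb E_\gamma\nabla\tilde H|=o(1)$, because $\mathbb E_\gamma\nabla H$ vanishes for even $p$ and is $O(d^{(1-p)/4})$ for odd $p$ by (12). Thus, uniformly in $Q$,

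$$\mathbb E_\gamma|\nabla\Psi|^2=o(1),\qquad \kappa:=\sup\|\nabla^2\Psi\|_{\rm op}\le C/\sqrt d.$$

Let $k_t$ be the KL divergence from $\gamma$ of the law proportional to $e^{t\Psi}\gamma$. The log-Sobolev and transport inequalities give $k_t\le t^2\mathbb E_\gamma|\nabla\Psi|^2+2t^2\kappa^2k_t$. For $0\le t\kappa\le1/2$, Herbst's identity therefore yields

$$\log\mathbb E_\gamma e^{t(\Psi-\mathbb E\Psi)}=t\int_0^t\frac{k_w}{w^2}\,dw\le2t^2\,\mathbb E_\gamma|\nabla\Psi|^2.$$

Apply Hölder's inequality to $\mathbb E_Qe^{t\tilde H}=\mathbb E_\gamma e^{t\tilde H}e^{t\Psi}$, with exponent $1+\delta$ on the first factor. For fixed $\delta>0$ and $t$ as in (14), we obtain, uniformly in $Q$,

$$\log\mathbb E_Qe^{t\tilde H}\le t\,s(R)+\tfrac12(1+\delta)t^2+o_P(\sigma^2). \tag{16}$$

**Step 5: Conclusion.** For $r\ge1$ there is nothing to prove. Otherwise fix $r<r'<1$, and put $R=r'R_*$, $s=s(R)$ and $t=2(\sigma-s)$. For small $\delta$, apply Lemma A.1 to any $q\in\mathcal G_K$ with budget $R/(1+\delta)$. By Cauchy–Schwarz,

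$$e^{D_2(\pi_\sigma\|q)}\ge\Big(\int_{\mathcal A}\pi_\sigma e^{t\tilde H/2}\Big)^2\Big/\int_{\mathcal A}qe^{t\tilde H}.$$

By (14) and Cauchy–Schwarz, omitting $\mathcal A^c$ from the first integral costs at most $e^{-cR+O_P(\sigma^2)}=o_P(1)$. The same bound holds for the contribution of $q'$ to the second integral. Thus (14) and (16) give, uniformly in $q$,

$$D_2(\pi_\sigma\|q)\ge\sigma t+\frac{t^2}4-ts-\frac{(1+\delta)t^2}2-o_P(\sigma^2)=(1-2\delta)(\sigma-s)^2-o_P(\sigma^2).$$

Let $\delta\downarrow0$ and $r'\downarrow r$. □

### A.3 Proof of Theorem 3.1: Upper Bound

We use the following theorem of Chen [14]: *if $F$ is convex and Lipschitz and $G$ is a standard Gaussian vector, then $\phi(t)=t^{-1}\log\mathbb Ee^{tF(G)}$ is convex on $\mathbb R$.*

For completeness, let $\mathsf B$ be Brownian motion and let $u$ range over adapted controls on $[0,1]$. The variational formula of [19] gives

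$$\phi(t)=\sup_u\mathbb E\Big[F\big(\mathsf B_1+t{\textstyle\int}u\big)-\tfrac t2{\textstyle\int}|u|^2\Big]\quad(t>0),\qquad \phi(t)=\inf_u\mathbb E\Big[F\big(\mathsf B_1+{\textstyle\int}u\big)+\tfrac1{2|t|}{\textstyle\int}|u|^2\Big]\quad(t<0).$$

The first is a supremum of convex functions. The second is a partial minimum of a jointly convex function. Finally, $\phi$ is smooth at zero.

For $U=e^{F(G)}$, the inequality $3\phi(1)\le\phi(-1)+2\phi(2)$ reads

$$\mathbb E\,U^{-1}\le\mathbb EU^2/(\mathbb EU)^3. \tag{17}$$

If $r=0$, take $q=\gamma$ and use (14). Otherwise fix $0<r'<\min(r,1)$, and use the construction (9) with $R=r'R_*$. Write $s=s(R)$, and note that $a^2d\asymp b^2\asymp R$. Let $\mathcal E$ be an event of probability tending to one on which (12) holds and $\log\mathcal Z\ge\sigma^2/2-o(\sigma^2)$.

**Step 1: Masses of the components.** Expanding the symmetrization gives

$$\nu|\hat z|^4\le\|Y\|_F^2\le\nu|\hat z|^4+b^2(\omega\cdot\hat z)^2|\hat z|^2. \tag{18}$$

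Define

$$\ell(\xi,x)=\frac{\mathcal N(x;a\xi,(1-a^2)I)}{\gamma(x)}\,e^{\langle G,Y\rangle-\|Y\|_F^2/2}.$$

By (18), $g_\xi=e^\psi\ell\gamma$ with $\psi\ge0$. On $|z|^2\le2d$,

$$\psi\le C(R/d)\big((|z|-\sqrt d)^2+(\omega\cdot z)^2\big).$$

On $\mathcal E$, in the variable $z$, the function $g_\xi$ is a multiple of a centered Gaussian with precision $I+O(\sqrt{R/d})$. So a fraction $1-o(1)$ of its mass lies in $|z|^2\le2d$. Consequently

$$\mathbb E\Big[\mathbf 1_{\mathcal E}\int g_\xi\Big]\le(1+o(1))\,\mathbb E_{z\sim\gamma}\big[\mathbf 1_{|z|^2\le2d}\,e^\psi\big]=1+o(1). \tag{19}$$

**Step 2: The continuous mixture.** Let $L(x)=\mathbb E_{\xi\sim\gamma}\ell(\xi,x)$. By Bayes' rule, $L(x)=\mathbb E_\zeta e^{\langle G,Y\rangle-\|Y\|_F^2/2}$, where $\zeta\sim\gamma$ and

$$\xi=ax+\sqrt{1-a^2}\,\zeta,\qquad z=\sqrt{1-a^2}\,x-a\zeta.$$

Put $\tau=(R/d)^{1/4}$ and $\hat x=x/\sqrt d$, and fix $x$ with $\big||\hat x|^2-1\big|\le\tau$. Restrict $\zeta$ to

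$$T=\big\{\big||\zeta|^2/d-1\big|\le\tau,\ |\zeta\cdot x|\le\tau ad\big\}.$$

This only lowers $L$, and $\gamma(T)\to1$ by (11). Uniformly on $T$, we have $\omega\cdot\hat x=(1+o(1))a$ and $\hat z\cdot\hat x=1+o(1)$. Hence $\langle Y,\hat x^{\otimes p}\rangle=(1+o(1))s$.

For two points $\zeta,\zeta'\in T$, put $\varrho=|\zeta\cdot\zeta'|/d\le2$. Up to factors $1+o(1)$,

$$|\omega\cdot\omega'|\le a^2+\varrho,\qquad |\omega\cdot\hat z'|,\ |\omega'\cdot\hat z|\le a(1+\varrho),\qquad |\hat z\cdot\hat z'|\le1.$$

The quantity $\langle Y,Y'\rangle/b^2$ is an average of the products

$$(\omega\cdot\omega')^{p-2-j}(\omega\cdot\hat z')^j(\omega'\cdot\hat z)^j(\hat z\cdot\hat z')^{2-j},\qquad j=0,1,2.$$

For small $a$ we have $a^2(1+\varrho)^2\le a^2+\varrho$. So for each fixed $\delta>0$ and large $d$,

$$\langle Y,Y'\rangle\le(1+o(1))\,b^2(a^2+\varrho)^{p-2}\le(1+\delta)s^2+C_\delta b^2\varrho^2.$$

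The last step uses $p\ge4$. Conditioning on $\zeta'$ and using $b^2=o(d)$ gives $\mathbb E[\mathbf 1_{T\times T}e^{C_\delta b^2\varrho^2}]\le1+o(1)$.

Shifting $G$ by $2\sigma\hat x^{\otimes p}$ gives $\mathbb E_G[e^{2\sigma H(x)}/L(x)]\le e^{2\sigma^2+o(\sigma^2)}\,\mathbb EU^{-1}$, where

$$U=\mathbb E_\zeta\Big[\mathbf 1_T\exp\big(\langle G,Y\rangle-\tfrac12\|Y\|_F^2+2\sigma\langle Y,\hat x^{\otimes p}\rangle\big)\Big].$$

The function $\log U$ is convex and Lipschitz in $G$. The estimates above give $\mathbb EU=e^{2\sigma s+o(\sigma^2)}$ and $\mathbb EU^2\le e^{4\sigma s+s^2+o(\sigma^2)}$. By (17), uniformly in such $x$,

$$\mathbb E_G\big[e^{2\sigma H(x)}/L(x)\big]\le\exp\big(\sigma^2+(\sigma-s)^2+o(\sigma^2)\big). \tag{20}$$

**Step 3: Finitely many components.** Let $n=K-1$ and $\hat L=n^{-1}\sum_{j\le n}\ell(\xi_j,\cdot)$. Fix $\delta>0$ with $\log n\ge(1+2\delta)R$ for large $d$.

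Tilt the product Gaussian law of $(G,\xi,x)$ by $\ell$. Under the tilted law, $\xi$ and $z$ are independent standard Gaussians, and $G-Y$ is an independent standard Gaussian tensor. Moreover,

$$\log\ell=-\tfrac d2\log(1-a^2)+\tfrac12\|Y\|_F^2+\tfrac12(|x|^2-|z|^2)+\langle G-Y,Y\rangle.$$

The first term is $(1+o(1))\mu/2$. By (18), the second is at most $\nu/2+\delta R/4$ outside probability $e^{-cd}$. The third is a quadratic form in $(\xi,z)$ with $d$ eigenvalues $a/2$ and $d$ eigenvalues $-a/2$. The fourth is conditionally Gaussian with variance $\|Y\|_F^2$. Each of the last two is therefore at most $\delta R/4$ outside probability $e^{-cR}$.

So $\ell>e^{(1+\delta)R}$ has tilted probability at most $e^{-cR}$. Splitting $\ell$ at this level gives

$$\mathbb E\int|\hat L-L|\,d\gamma\le2e^{-cR}+\big(e^{(1+\delta)R}/n\big)^{1/2}\le e^{-c_1R}. \tag{21}$$

**Step 4: Conclusion.** Put $\epsilon=e^{-c_1R/6}$ and $\tilde q=n^{-1}\sum_jg_{\xi_j}+\epsilon\gamma$, so that $\tilde q\ge(\hat L+\epsilon)\gamma$. On $\mathcal E$, the normalization of $\tilde q$ lies in $\mathcal G_K$. Hence

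$$e^{\mathcal D_K}\le\mathcal Z^{-2}\,\mathcal I\int\tilde q,\qquad \mathcal I=\int_B\frac{e^{2\sigma H}}{\hat L+\epsilon}\,d\gamma.$$

The region $\big||\hat x|^2-1\big|>\tau$ contributes at most $\epsilon^{-1}e^{C\sigma^2-c\tau^2d}=o(1)$ to $\mathbb E\mathcal I$. Elsewhere, use

$$(\hat L+\epsilon)^{-1}\le L^{-1}+\epsilon^{-3/2}|\hat L-L|^{1/2}.$$

By Cauchy–Schwarz and (21), the second term contributes at most $e^{C\sigma^2-c_1R/4}=o(1)$. Now (19), (20) and Jensen's inequality give

$$\mathbb E[\mathcal D_K\mid\mathcal E]\le(\sigma-s)^2+o(\sigma^2).$$

Let $r'\uparrow\min(r,1)$, and let $D$ be $\mathcal D_K/\sigma^2$ minus the limit in (5). We have shown that $\limsup\mathbb E[D\mid\mathcal E]\le0$. The negative part of $D$ is bounded and tends to zero in probability by Appendix A.2. Hence $D\to0$ in probability. □

### A.4 Proof of Theorem 3.2: Lower Bound

The mean of $h_W$ under a shifted Gaussian can grow cubically with the shift. The next lemma gives a substitute whose mean grows only quadratically.

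**Lemma A.2.** *For admissible $W$ there is a function $f$ with $\mathbb E_\gamma f=0$, $\|f\|_{L^4(\gamma)}\le C\|W\|_F$, and $\mathbb E_\gamma fh_A=6\langle W,A\rangle$ for all symmetric $A$. Moreover, if $Q=\mathcal N(m,I+S)$, $I+S\preceq\Lambda I$ and $\rho=|m|+\|S\|_F$, then*

$$|\mathbb E_Qf|\le C\rho^2,\qquad \|f\|_{L^2(Q)}\le C_\Lambda(\|W\|_F+\rho+\rho^2).$$

*Proof.* Using the matrix sine, define

$$F(y)=y^\top\sin(W(y))\,y,\qquad f(x)=\mathbb E_{Z\sim\gamma}F(x+\mathrm iZ).$$

The function $F$ is entire of exponential type, which justifies the interchanges below. Fix $S$. Let $\Upsilon=X+\mathrm iZ$, with $X\sim Q$ independent of $Z$, and set

$$\Gamma(m)=\mathbb EF(\Upsilon)=\mathbb E_Qf,\qquad N(m)=\mathbb E\sin W(\Upsilon).$$

The tensor $\nabla^nN$ has a row index, a column index and $n$ derivative indices. We claim:

(a) Every split of these indices into two nonempty groups gives a matrix of operator norm at most $2$.

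(b) For $n\ge1$, $\|\nabla^nN\|_F\le2\|W\|_F$.

Taylor expansion in $Z$ gives

$$N=\sum_{k\ge0}\frac{(-1/2)^k}{k!}\,\mathbb E\Big[\Big(\sum_l\partial_l^2\Big)^k\sin W(X)\Big].$$

The absolute coefficients sum to $e^{1/2}<2$. By Duhamel's formula, a derivative of $e^{\pm\mathrm iW(x)}$ at real $x$ is, up to a phase, an average of words $U_0W_{l_1}U_1\cdots W_{l_t}U_t$. The matrices $U_j$ are unitary and do not depend on the index values. It therefore suffices to prove (a) and (b), with constant one, for a single word in which some letter indices are summed in pairs.

By admissibility, $\mathsf C:v\mapsto\sum_lW_lv\otimes e_l$ is a contraction. Call the two groups of indices inputs and outputs.

Suppose first that the column index is an input and the row index is an output. Read the word from right to left. A letter applies $\mathsf C$ if its index is an output or the first member of a pair. It applies $\mathsf C^*$ if its index is an input or the second member of a pair. Each map is tensored with identities on the other indices, so the word is a product of contractions.

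Suppose next that both matrix indices are outputs. Start at a letter carrying an input index, using the contraction $v\mapsto W(v)$. Then absorb the letters on its left and on its right by the same rule. The remaining cases follow by transposition, which proves (a). For (b), start at a letter with a free index, using the vector $W$ of norm $\|W\|_F$, and absorb the other letters in the same way.

Oddness gives $N(0)=0$, so (a) with $n=1$ gives $\|N(m)\|_F\le2|m|$. Gaussian integration by parts gives $\mathbb E[\Upsilon_i\Phi(\Upsilon)]=(m_i+\sum_kS_{ik}\partial_{m_k})\mathbb E\Phi(\Upsilon)$ for entire $\Phi$ of exponential type. Applying it twice, and summing repeated indices,

$$\Gamma=m_im_jN_{ij}+2m_iS_{jk}\partial_kN_{ij}+S_{ik}S_{jl}\partial_k\partial_lN_{ij}+S_{ij}N_{ij}.$$

Claim (a) bounds the first three terms, and $\|N\|_F\le2|m|$ bounds the last. Thus $|\Gamma|\le C\rho^2$.

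For $n\ge1$, the product rule writes $\nabla^n\Gamma$ as a sum of at most $Cn^2$ terms. Each is a derivative of $N$ contracted with two, one or no factors from $\{m,S\}$. Their Frobenius norms are at most $2\rho^2$, $2\rho$ and $2\max(\|W\|_F,|m|)$, respectively. Hence

$$\|\nabla^n\Gamma\|_F\le Cn^2(\|W\|_F+\rho+\rho^2).$$

The Hermite expansion under $Q$ gives $\mathbb E_Qf^2\le\sum_n\Lambda^n\|\nabla^n\Gamma\|_F^2/n!$, which proves the $L^2$ bound.

For $S=0$ we have $\Gamma=F$. Hypercontractivity gives $\|f\|_{L^4(\gamma)}^2\le\sum_n3^n\|\nabla^nF(0)\|_F^2/n!\le C\|W\|_F^2$. Finally, $F(0)=0$ and $\nabla^3F(0)=6W$ give the two identities. □

Now suppose that $\mathcal D_K(\pi)\le\varepsilon^2$, where we may assume $\varepsilon\le\Delta\le1/2$. Choose $q\in\mathcal G_K$ with

$$\int(\sqrt\pi-\sqrt q)^2\le\int\pi^2/q-1\le2\varepsilon^2.$$

Apply Lemma A.1 with $\delta=1$ and $R=C\log(K/\varepsilon)$, so that $e^{-cR}\le\varepsilon^4$. By (6), $\|\pi/\gamma\|_{L^2(\gamma)}\le2$. Thus $\pi(\mathcal A^c)\le2\varepsilon^2$, and so $q(\mathcal A^c)\le8\varepsilon^2$. It follows that $q'$ has mass at most $9\varepsilon^2$, and that $\int(\sqrt\pi-\sqrt{\bar q})^2\le C\varepsilon^2$.

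Let $W$ be admissible, and take $f$ from Lemma A.2. Then $\mathbb E_\pi f^2\le2\|f\|_{L^4(\gamma)}^2$, and Cauchy–Schwarz gives

$$\mathbb E_\pi f\le\int f\bar q+C\varepsilon\Big(\int f^2(\pi+\bar q)\Big)^{1/2}\le CR+C\varepsilon\|W\|_F.$$

By (6), $\mathbb E_\pi f\ge\langle W,A\rangle-C\varepsilon\|W\|_F$. So $\langle W,A\rangle\le CR+C\varepsilon\|W\|_F$ for every admissible $W$. By homogeneity and convex separation, $A$ lies in the sum of the $\|\cdot\|_\star$-ball of radius $CR$ and the Frobenius ball of radius $C\varepsilon$. That is, $\|A\|_{\star,C\varepsilon}\le C\log(K/\varepsilon)$. □

### A.5 Proof of Theorem 3.2: Upper Bound

**Step 1: Duality.** Let $A'$ attain $\|A\|_{\star,\varepsilon/4}$, and let $W$ attain $\|A'\|_\star$. View 3-tensors as $d\times d^2$ matrices. By Hahn–Banach, $A'=\mathrm{Sym}\,M$ for a matrix $M$ of nuclear norm $\|A'\|_\star$.

After a rotation, the singular value decomposition of $M$ is $\sum_iP_i\,e_i\otimes V_i$. Since $\sum_iP_i=\sum_iP_i\langle W_i,V_i\rangle$ and $\|W_i\|_F\le1$, we have $W_i=V_i$ whenever $P_i>0$. These slices are therefore orthonormal, and

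$$A'_{ijk}=\tfrac13(P_i+P_j+P_k)W_{ijk}.$$

Put $P=\mathrm{diag}(P_i)$, $\alpha=\|P\|_F$ and $\kappa=\sum_{ijk}P_iP_jW_{ijk}^2\in[0,\alpha^2]$. Then

$$\operatorname{tr}P=\|A'\|_\star,\qquad 3\|A'\|_F^2=\alpha^2+2\kappa,\qquad \alpha\le3\Delta. \tag{22}$$

**Step 2: Moments.** Set $b=\sqrt\theta/10$ and $ab=2/3$. Let $v\sim\mathcal N(0,P)$, $V=W(v)$, $m=av$ and $S=bV-a^2P$. Primes on these variables denote an independent copy.

We write $O(\alpha^k)$ for a variable whose $L^n$ norm is at most $C_{n,\theta}\alpha^k$ for each fixed $n$. For polynomials, hypercontractivity reduces this to a single moment. Orthonormality, symmetry and admissibility give

$$\langle V,V'\rangle=v\cdot v',\qquad \mathbb E(v\cdot v')^2=\alpha^2,\qquad Vv'=V'v,\qquad \mathbb E|Vv'|^2=\kappa,$$

$$\mathbb E\langle P,V\rangle^2\le\alpha^3,\qquad \mathbb E\big(v^\top V'v-\langle P,V'\rangle\big)^2\le2\alpha^3,\qquad \mathbb E|Pv|^2\le\alpha^3.$$

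For the Schatten 4-norm, Wick's formula gives

$$\mathbb E\|V\|_4^4\le3\sum_{ij}P_iP_j\operatorname{tr}(W_i^2W_j^2)\le3\sum_iP_i^2\operatorname{tr}\Big(W_i^2\sum_jW_j^2\Big)\le3\alpha^2.$$

Thus $\mathbb E\|S\|_4^4\le24b^4\alpha^2+O(\alpha^4)$. The event $\Omega=\{\|S\|_4\le1/2\}$ therefore fails with probability $O(\alpha^k)$ for every fixed $k$. On $\Omega$ let $Q=\mathcal N(m,I+S)$, and define $L=\mathbb E[Q/\gamma\mid\Omega]$.

**Step 3: The continuous mixture.** On $\Omega\times\Omega$, Gaussian integration gives $\int QQ'/\gamma=e^g$. With $T=(I-SS')^{-1}$,

$$g=\tfrac12\log\det T+m'^\top Tm+\tfrac12m^\top S'Tm+\tfrac12m'^\top TSm'.$$

Expanding in powers of $SS'$ gives $g=g_0+g_1$, where

$$g_0=m\cdot m'+\tfrac12\langle S,S'\rangle+\tfrac12m^\top S'm+\tfrac12m'^\top Sm'+Sm'\cdot S'm,$$

$$|g_1|\le\|S\|_4^2\|S'\|_4^2+2(\|S\|_4+\|S'\|_4)(|Sm'|^2+|S'm|^2).$$

By Step 2,

$$g_0=(a^2+b^2/2)\,v\cdot v'+O(\alpha^{3/2}),\qquad \mathbb Eg_0=-\tfrac12a^4\alpha^2+a^2b^2\kappa.$$

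The bound on $|g_1|$ is $O(\alpha^2)$, and its mean is at most $24b^4\alpha^2+O(\alpha^{5/2})$.

We also have $\mathbb E[\mathbf 1_{\Omega\times\Omega}e^{2g}]\le C$ for small $\Delta_0$. Indeed, $m\cdot m'$, $\langle S,S'\rangle$ and $\langle P,S'\rangle$ are polynomials of degree at most two and size $O(\alpha)$. Given $v'\in\Omega$, the same holds uniformly for $m^\top S'm-a^2\langle P,S'\rangle$ and $|S'm|^2$, because

$$\|P^{1/2}S'P^{1/2}\|_F\le\alpha,\qquad \operatorname{tr}(PS'^2)\le\alpha.$$

The terms with the copies exchanged are treated identically. A Gaussian quadratic polynomial of small $L^2$ norm has a bounded exponential moment, so Hölder's inequality proves the claim.

Now use $e^g\le1+g+g^2/2+|g|^3(1+e^g)$ and (22). The terms in $a^4$ cancel, leaving

$$\|L\|_{L^2(\gamma)}^2\le1+\tfrac23\|A'\|_F^2+25b^4\alpha^2+O(\alpha^{5/2}).$$

Next, $\mathbb E_Qh_{A'}=A'[m,m,m]+3A'[m,S]$. This polynomial in $v$ has mean $3ab\|A'\|_F^2=2\|A'\|_F^2$ and size $O(1)$. Conditioning on $\Omega$ changes its mean by $O(\alpha^3)$. Since $\mathbb E_\gamma L=1$, it follows that, for small $\Delta_0(\theta)$,

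$$\|L-1-h_{A'}/3\|_{L^2(\gamma)}^2\le25b^4\alpha^2+O(\alpha^{5/2})\le(\varepsilon/4)^2.$$

**Step 4: Finitely many components.** On $\Omega$,

$$\log\int Q^2/\gamma\le\|S\|_F^2+2|m|^2\le4a^2|v|^2+1.$$

For small $\Delta_0$, we have $\mathbb Ee^{4a^2|v|^2}\le e^{8a^2\operatorname{tr}P}$. Let $\hat L$ average $Q/\gamma$ over $n$ independent draws conditioned on $\Omega$. Since $a^2\le45/\theta$,

$$\mathbb E\|\hat L-L\|_{L^2(\gamma)}^2\le Cn^{-1}e^{C\|A'\|_\star/\theta}.$$

For $n=\lceil16C\varepsilon^{-2}e^{C\|A'\|_\star/\theta}\rceil$, some draw has $\|\hat L-L\|_{L^2(\gamma)}\le\varepsilon/4$. The mixture $q=\frac12(1+\hat L)\gamma$ has $n+1$ components and satisfies $q\ge\gamma/2$. Therefore

$$D_2(\pi\|q)\le\int\frac{(\pi-q)^2}q\le2\Big\|\frac{\pi-q}\gamma\Big\|_{L^2(\gamma)}^2\le2\Big(\frac\varepsilon4+\frac\varepsilon{4\sqrt6}+\frac\varepsilon4\Big)^2<\varepsilon^2.$$

This proves the upper bound in (7). □
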